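\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\En}{\mathcal E}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\w}{\omega}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\LARGE Polynomial Behavioural Functions without the Curse of Dimensionality
in Bayesian Games with Overlapping Types\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
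Guo, Xu and Zhang \cite{GXZ} proposed to approximate Bayesian Nash equilibria by polynomial behavioural functions, but gave no bound on the degree required. We study games in which each player observes an arbitrary subset of $m$ independent shocks, and utilities are Lipschitz and concave in the player's own action. We prove that every such game has an $\epsilon$-equilibrium consisting of polynomials projected onto the action sets, with degree independent of $m$. For a fixed number of players, the degree is polynomial in $1/\epsilon$. Neither monotonicity nor uniqueness is assumed, and the joint distribution of types may be singular. The proof gives a randomized polynomial-time approximation scheme. For strongly monotone games, we show that the equilibrium is continuous and determine the exact worst-case rates of two schemes, with constants independent of the number of players. The scheme of \cite{GXZ}, whose polynomials must be feasible at every type, has error of order $m/(m+d)$ at degree $d$. A projected scheme has error of order $(d+d^2/m)^{-1/2}$. The results are applied to rent-seeking contests.

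\section{Introduction}

An equilibrium of a Bayesian game with a continuum of types is a profile of functions, and it can rarely be written down. In applications a type often has many components, such as costs, capacities and demand forecasts, and some of them are also seen by some rivals. One would like to know whether such games have approximate equilibria of a simple form, and whether these can be found at a cost which is not exponential in the number of components.

Meirowitz \cite{Mei} obtained continuous equilibria from an equi-continuity hypothesis. Guo, Xu and Zhang \cite{GXZ} derived the hypothesis from growth conditions, and brought the polynomial decision rules of Bampou and Kuhn \cite{BK} to Bayesian games. They proved that uniform cluster points of polynomial equilibria are equilibria, and estimated the discretization error at a fixed degree. Tao and Xu \cite{TX} extended the method to coupled constraints. These convergence theorems do not say how large the degree $d$ must be. This question decides whether the method scales, since a polynomial in $m$ variables has $\binom{m+d}{d}$ coefficients. Schemes based on grids have error bounds \cite{BFO,ZCH}, but a grid has exponentially many points in $m$.

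Ui \cite{Ui} established existence and uniqueness in monotone games, with optimality required at almost every type. Su and Xu \cite{SX} obtained a unique continuous equilibrium when best responses contract and beliefs vary setwise continuously with the type. The latter condition, also used in \cite{GXZ}, fails as soon as two players observe the same continuous variable. Some restriction on information is unavoidable. Simon and Tomkowicz \cite{ST} constructed a game with no ex ante $\epsilon$-equilibrium, and Rubinstein \cite{Rub} showed that finding an interim $\epsilon$-equilibrium is PPAD-hard for two players with correlated types and constant $\epsilon$.

In this paper, each player observes a subset of $m$ shocks, and the subsets may overlap in any way. We change the decision rule in one respect: the polynomial may leave the action set, and the player uses its projection. Projected linear rules were considered in stochastic programming by Guigues and Henrion \cite{GH}. Our contributions are the following.

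\begin{itemize}
\item Every concave Lipschitz game has an $\epsilon$-equilibrium in projected polynomials whose degree is independent of $m$ and, for a fixed number of players, polynomial in $1/\epsilon$. When the other parameters are fixed, it can be computed in time polynomial in $m$ (Theorem \ref{t-main}). This is the main result. We know of no earlier dimension-free bound for general games with overlapping types.

\item A strongly monotone game has a unique equilibrium, which is continuous whatever the overlap (Theorem \ref{t-reg}). In these games the scheme of \cite{GXZ} has worst-case error of exact order $m/(m+d)$, and every linear space of decision rules suffers the curse of dimensionality if exact feasibility is imposed (Theorem \ref{t-feas}). Projection cannot be omitted from Theorem \ref{t-main}, even for interval action sets (Example \ref{ex-scalar}).

\item For the same games, an unconstrained monotone equation yields projected polynomials with error of exact order $(d+d^2/m)^{-1/2}$, uniformly in the number of players. It can be discretized with polynomially many samples (Theorems \ref{t-proj} and \ref{t-saa}).
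\end{itemize}

The main theorem is in the spirit of the simple approximate equilibria of Lipton, Markakis and Mehta \cite{LMM} and of the dimension reduction of De, Mossel and Neeman \cite{DMN}. Its proof uses the form of Aldous's representation of exchangeable arrays \cite{Ald}, of which Dodos, Tyros and Valettas \cite{DTV} gave a finite version. It also uses the entropy and conditioning arguments of Raghavendra and Tan \cite{RT} and Brand\~ao and Harrow \cite{BH}. Our additional requirement is that the representation respect the true shocks and be stable when they are perturbed.

Section 2 describes the model and Section 3 proves the main theorem. Section 4 analyses the two schemes for monotone games, and Section 5 treats contests.

\section{The model}

Let $N=\{1,\dots,n\}$ be the set of players, and write $[k]=\{1,\dots,k\}$. The vector of shocks $\w$ is uniformly distributed on $\Omega=[-1,1]^m$. The type of player $i$ is $\theta_i=(\w_k)_{k\in S_i}$, where $S_1,\dots,S_n\subset[m]$ are arbitrary. Disjoint sets give independent types, and a shock belonging to all the sets is a public signal. If two sets meet, the distribution of types is singular with respect to the product of its marginals.

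Player $i$ has a nonempty compact convex action set $\A_i$ in a Euclidean space, and $\A=\prod_i\A_i$. The utility $u_i(a,\w)$ is continuous, and concave in $a_i$. A \emph{behavioural function} is a Borel map $f_i$ from types to $\A_i$. We regard a profile $f=(f_1,\dots,f_n)$ as a function of $\w$. Let $\E_i$ denote integration over the shocks outside $S_i$, and put
\[
\rho_i(a_i,f_{-i},\theta_i):=\E_i\,u_i(a_i,f_{-i}(\w),\w).
\]
We write $|\cdot|$ for the Euclidean norm, $\langle g,h\rangle=\E[g(\w)\cdot h(\w)]$ and $\|g\|=\langle g,g\rangle^{1/2}$.

\begin{defi}[Exact and approximate equilibria]\rm
A profile $f$ is a \emph{behavioural function equilibrium} if $f_i(\theta_i)$ maximizes $\rho_i(\cdot,f_{-i},\theta_i)$ over $\A_i$ for all $i$ and all $\theta_i$. It is an \emph{$\epsilon$-equilibrium} if for all $i$
\[
\reg_i(f):=\E\Big[\max_{a_i\in\A_i}\rho_i(a_i,f_{-i},\theta_i)-\rho_i(f_i(\theta_i),f_{-i},\theta_i)\Big]\le\epsilon .
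\]
\end{defi}

The second notion is ex ante, and allows deviations to all behavioural functions. Let $\mathcal P_d$ be the linear space of tuples $p=(p_1,\dots,p_n)$ in which $p_i$ is a vector-valued polynomial in $\theta_i$ of total degree at most $d$. We call $p$ \emph{feasible} if $p(\Omega)\subset\A$. Let $\Pi$ be the Euclidean projection onto $\A$, which acts separately on each player's component. For any $p\in\mathcal P_d$, the \emph{projected polynomial} $\Pi p$ is a profile of continuous behavioural functions.

We measure regularity by sensitivity to noise, as in learning theory \cite{KOS}. Expand a vector-valued function as $g=\sum_\alpha g_\alpha\phi_\alpha$ in the orthonormal basis of products of Legendre polynomials, and let $g^{\le d}$ be its part of total degree at most $d$. Set
\[
\lambda_\alpha:=\sum_k\alpha_k(\alpha_k+1),\qquad
\En(g):=\sum_\alpha\lambda_\alpha|g_\alpha|^2,\qquad
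\mu_d:=d+1+\frac{(d+1)^2}{m}.
\]
Obtain $\w^t$ from $\w$ by running, independently in each coordinate and for time $t$, the diffusion with generator $\frac{d}{dx}(1-x^2)\frac{d}{dx}$. The pair $(\w,\w^t)$ is exchangeable, and $\E[\phi_\alpha(\w^t)\mid\w]=e^{-t\lambda_\alpha}\phi_\alpha(\w)$. Write $D_t(g):=\E|g(\w^t)-g(\w)|^2$.

\begin{lema}[Noise and degree]\label{l-noise}
Let $g$ be square integrable.
\begin{itemize}
\item[(i)] $\En(g)=\sup_{t>0}D_t(g)/(2t)$, and $\En(\E_ig)\le\En(g)$.
\item[(ii)] If $g$ is Lipschitz, then $\En(g)\le\sum_k\|\partial_kg\|^2$.
\item[(iii)] $\|g-g^{\le d}\|^2\le\En(g)/\mu_d$. If $d\ge1/t$, then also $\|g-g^{\le d}\|^2\le D_t(g)$.
\end{itemize}
\end{lema}

\begin{pf}
We have $D_t(g)=2\sum_\alpha(1-e^{-t\lambda_\alpha})|g_\alpha|^2$, and $\E_i$ only deletes coefficients. This gives (i). Integration by parts gives $\En(g)=\sum_k\E[(1-\w_k^2)|\partial_kg|^2]$, whence (ii). If $\sum_k\alpha_k>d$, then $\lambda_\alpha\ge\mu_d$ by the Cauchy--Schwarz inequality. Since $2(1-e^{-1})>1$, (iii) follows.
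\end{pf}

\section{Existence of approximate equilibria of dimension-free degree}

\begin{assu}\label{a-lip}
(a) Each $\A_i$ lies in the unit ball of $\R^z$. (b) $u_i(a,\w)=U_i(a,\Psi(\w))$, where $\Psi:\Omega\to\R^r$ is $\Lambda$-Lipschitz. (c) Each $U_i:\A\times\R^r\to\R$ is $1$-Lipschitz, and concave in $a_i$.
\end{assu}

The vector $\Psi(\w)$ lists the payoff parameters, such as costs and valuations. Each may depend nonlinearly on all the shocks, and no player need know its value. The constants $1$ are normalizations. Finite action sets are covered by passing to mixed actions.

\begin{thm}[Approximate equilibria of dimension-free degree]\label{t-main}
For every $n$ there is a constant $C_n$ such that the following holds under Assumption \ref{a-lip}, for all $m$, all $S_1,\dots,S_n$ and all $\epsilon\in(0,1]$.
\begin{itemize}
\item[(i)] The game has an $\epsilon$-equilibrium $\Pi p$ with $p\in\mathcal P_d$ and
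\[
d\le\Big(\frac{z+r+\Lambda}{\epsilon}\Big)^{C_n}.
\]
\item[(ii)] Fix $n,r,\Lambda,\epsilon$ and the action sets. A randomized algorithm finds such a $p$ with probability at least $2/3$. The number of arithmetic operations, uniform random draws and evaluations of $\Psi$ and $U_i$ which it uses is polynomial in $m$.
\end{itemize}
\end{thm}

Here equilibria need not be equi-continuous, because players who share a shock can coordinate on an arbitrarily irregular function of it. Smoothing an equilibrium generally destroys it. We therefore solve a finite game on a sample of shocks, and let each player imitate its solution using only that player's own type. Two technical lemmas make this possible. Below, $\TV$ is total variation distance, $\Ent$ is Shannon entropy, and a \emph{seed} is a uniform random variable on $[0,1]$. Part (i) of the first lemma is the correlated sampling used by Holenstein \cite{Hol}.

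\begin{lema}[Coupling]\label{l-couple}
Let $P,P'$ range over distributions on a finite set.
\begin{itemize}
\item[(i)] There is a Borel map $s$ such that, for a seed $\xi$, $s(P,\xi)$ has law $P$ and
$\Prob\{s(P,\xi)\ne s(P',\xi)\}\le2\TV(P,P')$.
\item[(ii)] If $P,P'$ are laws of a pair $(Y,Z)$, then, however undefined conditional laws are chosen,
\[
\sum_vP(Z=v)\,\TV\big(P(\cdot\mid Z=v),P'(\cdot\mid Z=v)\big)\le2\TV(P,P').
\]
\end{itemize}
\end{lema}

\begin{pf}
Part (i). Use $\xi$ to generate independent pairs $(y,v)$, uniform on the product of the finite set and $[0,1]$. Return the first $y$ with $v<P(y)$. The outputs for $P$ and $P'$ agree if the first pair accepted by either is accepted by both. This fails with probability $\sum_y|P(y)-P'(y)|/\sum_y\max\{P(y),P'(y)\}\le2\TV(P,P')$.

Part (ii). Let $P''$ have the $Z$-marginal of $P$ and the conditional laws of $P'$. The left side is $\TV(P,P'')$, and $\TV(P'',P')\le\TV(P,P')$.
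\end{pf}

Let $B$ be a set of $b$ \emph{blocks}. Each block carries a Borel probability distribution on a Euclidean space, and a Markov kernel preserving it, called its \emph{perturbation}. Let $x=(x_\beta^j)_{\beta\in B,\,j\in[M]}$ be independent samples from these distributions. A \emph{cell} $e$ is a set of pairs $(\beta,j)$, possibly empty, with at most one pair for each block. Its \emph{support} $T(e)$ is the set of blocks which occur, and $x_e=(x_\beta^j)_{(\beta,j)\in e}$. Given $R\le M$, the \emph{window} consists of the samples and cells whose indices $j$ are all at most $R$. A subscript $W$ denotes restriction to the window.

\begin{defi}[Stable arrays and local rules]\rm
A family $Y=(Y_e)_{|e|\le\ell}$ is an \emph{$(\ell,H,\delta)$-array} with side variable $\zeta$ if:
\begin{itemize}
\item[(a)] $Y$ is a Borel function of $(\zeta,x,\upsilon)$, where $\upsilon$ is a seed and the three arguments are independent. Each $Y_e$ lies in a set of at most $\exp(H)$ elements which depends only on $T(e)$.
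\item[(b)] The law of $(\zeta,x,Y)$ is invariant under permutations of the indices within each block.
\item[(c)] If any fixed set of samples is perturbed independently, with $\zeta$ and $\upsilon$ unchanged, then the whole family $Y$ is unchanged with probability at least $1-\delta$.
\end{itemize}
A \emph{local rule} is a family of Borel maps $g_T$. Given seeds $\xi_e$, independent of each other and of $(\zeta,x)$, it produces
\[
\widehat Y_e=g_{T(e)}\big(\zeta,x_e,(\xi_{e'})_{e'\subset e}\big).
\]
\end{defi}

Thus $Y_e$ may depend on all the samples, whereas $\widehat Y_e$ sees only those in $e$.

\begin{lema}[Stable local simulation]\label{l-sim}
For every $b$ there is $C$ with the following property. Let $\ell\le b$, $R\ge2$, $H\ge1$, $0<\delta\le1$ and $M\ge(RH/\delta)^C$. Every $(\ell,H,\delta)$-array has a local rule such that:
\begin{itemize}
\item[(i)] the laws of $(\zeta,x_W,Y_W)$ and $(\zeta,x_W,\widehat Y_W)$ are within $(\ell+1)\delta$ in total variation;
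\item[(ii)] if the samples $(x^1_\beta)_{\beta\in B}$ are perturbed, with $\zeta$ and the seeds unchanged, then the family $(\widehat Y_e)_{e\subset B\times\{1\}}$ changes with probability at most $C\delta$.
\end{itemize}
\end{lema}

\begin{pf}
We use induction on $\ell$. Let $\ell=0$. The samples contain $\lfloor M/R\rfloor$ disjoint copies of the window, which are independent given $\zeta$. Their conditional mutual informations with $Y_\emptyset$ therefore sum to at most $H$, and they are equal by (b). Hence $I(Y_\emptyset;x_W\mid\zeta)\le\delta^2$ once $M\ge M_0(H):=R\lceil H/\delta^2\rceil$. Draw $\widehat Y_\emptyset$ from the law of $Y_\emptyset$ given $\zeta$. Pinsker's inequality gives (i), and (ii) is trivial. Now let $\ell\ge1$.

\emph{Step 1: pinning.} Call the last $k$ indices in each block \emph{pinned}, and let $\zeta^k$ consist of $\zeta$ and the pinned samples. For an unpinned cell $e$ with $|e|<\ell$, let $Y^k_e$ list the variables $Y_{e\cup e'}$, where $e'$ ranges over the wholly pinned cells, including $\emptyset$, for which $e\cup e'$ is a cell of size at most $\ell$. Then $Y^k$ is an $(\ell-1,(k+1)^bH,\delta)$-array on $M-k$ indices with side variable $\zeta^k$.

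For a window cell $e$ of size $\ell$, put $Z^k_e=(Y^k_{e'})_{e'\subsetneq e}$. This lists all entries of $Y$, other than $Y_e$, whose cells are made of pairs from $e$ and pinned pairs. Define
\[
h_T(k):=\Ent(Y_e\mid\zeta^k,x_e,Z^k_e),\qquad T=T(e).
\]
By (b), this depends on $e$ only through $T$. It lies in $[0,H]$ and is nonincreasing in $k$. Let $J=\lceil(2R)^bH/\delta^2\rceil$, and suppose $M\ge(J+1)R$. By telescoping, the inequality
\begin{equation}\label{e-pin}
R^b\sum_{|T|=\ell}\big(h_T(k)-h_T(k+R)\big)\le\delta^2
\end{equation}
holds on average over $k\in\{0,R,\dots,(J-1)R\}$. Fix $k$ for which it holds.

\emph{Step 2: approximate independence.} Put $V=(\zeta^k,x_W,Y^k_W)$. In this step $e$ and $e'$ range over window cells of size $\ell$. We claim that
\begin{equation}\label{e-ent}
\Ent\big(Y_e\mid V,(Y_{e'})_{e'\ne e}\big)\ge h_{T(e)}(k+R).
\end{equation}
Indeed, permute the indices in each block so that $e$ and the $k$ pins stay fixed, while the other window indices move among the next $R$ pins. Every conditioning variable on the left becomes a function of $(\zeta^{k+R},x_e,Z_e^{k+R})$. So \eqref{e-ent} follows from (b).

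Let $\pi_T(\cdot\mid\zeta^k,x_e,Z^k_e)$ be the conditional law of $Y_e$. Compare the law of $(V,(Y_e)_e)$ with the law in which, given $V$, the $Y_e$ are drawn independently from these kernels. Their relative entropy is
\[
\sum_eh_{T(e)}(k)-\Ent\big((Y_e)_e\mid V\big)\le\sum_e\big(h_{T(e)}(k)-h_{T(e)}(k+R)\big)\le\delta^2,
\]
by the chain rule, \eqref{e-ent} and \eqref{e-pin}. The two laws are therefore within $\delta$ in total variation.

\emph{Step 3: the rule.} Split $\xi_\emptyset$ into two independent seeds, and use one to generate the pinned samples. With the other, and the seeds of the remaining cells of size less than $\ell$, apply the rule which the induction hypothesis provides for $Y^k$. This gives $\widehat Y^k$ and hence $\widehat Z^k_e$. For $|e|<\ell$, read $\widehat Y_e$ from $\widehat Y^k_e$. For $|e|=\ell$, put
\[
\widehat Y_e:=s\big(\pi_{T(e)}(\cdot\mid\zeta^k,x_e,\widehat Z^k_e),\xi_e\big).
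\]
This rule is local. The simulated $V$ is within $\ell\delta$ of the true one in total variation, and applying the same kernels to both does not increase the distance. Step 2 now gives (i).

\emph{Step 4: stability.} Let $e\subset B\times\{1\}$ have size $\ell$, and let $x'_e$ be the perturbation of $x_e$. The law $P$ of $(Y_e,Z^k_e)$ given $(\zeta^k,x_e)$ is obtained by integrating over $\upsilon$ and the remaining samples. Let $P'$ be the corresponding law at $(\zeta^k,x'_e)$. Using the same $\upsilon$ and remaining samples for both, we get $\E\,\TV(P,P')\le\delta$ from (c). By Lemma \ref{l-couple}(ii),
\[
\E\,\TV\big(\pi_{T(e)}(\cdot\mid\zeta^k,x_e,Z^k_e),\ \pi_{T(e)}(\cdot\mid\zeta^k,x'_e,Z^k_e)\big)\le2\delta .
\]
Replacing $Z^k_e$ by the unperturbed $\widehat Z^k_e$ adds at most $\ell\delta$. By Lemma \ref{l-couple}(i), the probability that $\widehat Y_e$ changes while $\widehat Z^k_e$ does not is at most $2(\ell+2)\delta$. There are at most $2^b$ such cells, so (ii) follows by induction.

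The construction works when $M\ge M_\ell(H):=(J+1)R+M_{\ell-1}((JR)^bH)$. This recursion has at most $b$ levels, so $M_\ell(H)\le(RH/\delta)^C$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{t-main}]
Part (i). Constants in $O(\cdot)$ depend only on $n$. Let $\delta=c_n\epsilon^2$, with $c_n>0$ sufficiently small. Put two shocks in the same block if the same players observe them. This gives a set $B$ of $b\le2^n$ nonempty blocks, of which player $i$ observes a subset $B_i$. Choose a $\delta$-net $\A_i^\delta\subset\A_i$ with at most $(3/\delta)^z$ points, and set
\[
H=nz\log(3/\delta),\quad R=\lceil H/\delta^2\rceil,\quad R'=\lceil R^2/\delta\rceil,\quad
M=R'+\lceil(RH/\delta)^C\rceil,\quad Q=1+\lceil\Lambda/\delta\rceil,
\]
with $C$ from Lemma \ref{l-sim}. Let $t$ be the largest number satisfying
\begin{equation}\label{e-t}
M^br^{3/2}\Lambda\sqrt{2t}\le\delta^2,\qquad(QR'+2)t^{1/3}\le\delta,
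\end{equation}
and let $d=\lceil1/t\rceil$. Then $d$ obeys the stated bound.

\emph{Step 1: extracting labels from the shocks.} Choose one \emph{marked} coordinate in each block. Divide $[-1,1]$ into $Q$ equal intervals, and each of these into $R'$ equal subintervals. Let $x_\beta$ be block $\beta$ of $\w$, with its marked coordinate replaced by the midpoint of its interval. Let the \emph{label} $\iota_\beta\in[R']$ be the position of its subinterval within that interval. The labels are uniform, all the $x_\beta$ and $\iota_\beta$ are independent, and
\begin{equation}\label{e-round}
|\Psi((x_\beta)_{\beta\in B})-\Psi(\w)|\le\sqrt b\,\delta .
\end{equation}
The perturbation of $x_\beta$ runs the diffusion for time $t$ on its unmarked coordinates.

\emph{Step 2: a sampled game.} Draw $M$ independent copies of each $x_\beta$. For $j\in[M]^B$, let $x^j=(x_\beta^{j_\beta})_{\beta\in B}$. Round coordinate $l$ of $\Psi(x^j)$ to $h\lfloor\Psi_l(x^j)/h+\upsilon_l\rfloor$, where $h=\delta/\sqrt r$ and $\upsilon_1,\dots,\upsilon_r$ are independent seeds. The rounded vector $\psi^j$ is within $\delta$ of $\Psi(x^j)$.

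Consider the game in which $j$ is uniform on $[M]^B$, player $i$ observes $(j_\beta)_{\beta\in B_i}$, and utilities are $U_i(a,\psi^j)$. Regard each type as a separate player. Utilities are continuous and concave in own actions, and action sets are compact and convex, so there is a pure equilibrium \cite[Theorem 1]{Ros}. Rounding it to the nets gives a profile in which no type gains more than $2\sqrt n\,\delta$ by moving to another net point. Select the first net-valued profile with this property in a fixed ordering. To make the selection symmetric, first permute the indices in each block uniformly at random, then select, and then undo the permutations.

Let $Y_e$ list the selected actions at $e$ of the players with $B_i=T(e)$. We claim that $Y$ is a $(b,H,\delta)$-array with trivial side variable. Conditions (a) and (b) are clear. For (c), apply Lemma \ref{l-noise} to each coordinate of $\Psi$, holding the unperturbed shocks fixed. The mean square change of $\Psi(x^j)$ is at most $2tr\Lambda^2$. A change $\Delta$ alters the rounding with probability at most $\sum_l|\Delta_l|/h\le r|\Delta|/\delta$. By \eqref{e-t}, the whole table $(\psi^j)$, and hence $Y$, is unchanged with probability at least $1-\delta$.

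\emph{Step 3: a certificate inside the window.} Let $y^j$ be the selected action profile at $j$, and put
\[
\Gamma_i(a_i,j):=U_i(a_i,y^j_{-i},\Psi(x^j))-U_i(y^j,\Psi(x^j))\in[-2,2].
\]
For $l\in[R]$, let $j(l)$ equal $1$ on $B_i$ and $l$ elsewhere. The statistic
\[
X_i:=\max_{a_i\in\A_i^\delta}\frac1R\sum_{l=1}^R\Gamma_i(a_i,j(l))
\]
is a function of $(x_W,Y_W)$. By symmetry, its mean is unchanged if the indices $1,\dots,R$ in each block outside $B_i$ are replaced by uniformly random distinct indices. Drawing them with replacement instead changes the mean by $O(R^2/M)=O(\delta)$. Given $(x,Y)$, the $R$ summands are then independent, and each has mean at most $(2\sqrt n+2)\delta$. Hoeffding's bound for a maximum of at most $\exp(H)$ averages gives
\begin{equation}\label{e-cert}
\E X_i\le O(\delta)+\sqrt{8H/R}=O(\delta).
\end{equation}

\emph{Step 4: behavioural functions.} Take the local rule of Lemma \ref{l-sim}. Draw independent seeds $\xi_e$ for all cells with indices in $[R']$. Define $f_i(\theta_i)$ to be the entry of player $i$ in
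\[
g_{B_i}\big((x_\beta)_{\beta\in B_i},(\xi_{e'})_{e'\subset e}\big),\qquad e=\{(\beta,\iota_\beta):\beta\in B_i\}.
\]
For each value of the seeds, this is a behavioural function of the original game.

Take $R$ independent copies of each block of $\w$, and evaluate $f$ at all their combinations. With probability at least $1-bR^2/R'$, the $R$ labels in every block are distinct. Given such labels, distinct window cells use independent seeds, so the samples and actions have the law of $(x_W,\widehat Y_W)$. Let $\widehat X_i$ be the statistic of Step 3 computed from these samples and actions. Lemma \ref{l-sim}(i) and \eqref{e-cert} give $\E\widehat X_i\le O(\delta)$.

Condition on the seeds and on the first copy of $\theta_i$. By \eqref{e-round}, each summand in $\widehat X_i$ has conditional mean within $2\sqrt b\,\delta$ of the gain from deviating to $a_i$ against $f_{-i}$. The mean of a maximum is at least the maximum of the means, and restricting deviations to the net costs at most $\delta$. Averaging over the seeds, we obtain
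\begin{equation}\label{e-regret}
\E_\xi\,\reg_i(f)=O(\delta).
\end{equation}

\emph{Step 5: polynomials.} In passing from $\w$ to $\w^t$, a marked coordinate can change its subinterval only if it moves by more than $t^{1/3}$, or starts within $t^{1/3}$ of a division point. This has probability at most $(2+QR')t^{1/3}\le\delta$. If no marked coordinate changes its subinterval, the labels stay fixed and the $x_\beta$ undergo exactly their perturbations. Since the labels are independent of the $x_\beta$ and their perturbations, Lemma \ref{l-sim}(ii) shows that $f(\w^t)\ne f(\w)$ has probability $O(\delta)$.

Thus $\E_\xi D_t(f)=O(\delta)$. By Lemma \ref{l-noise}(iii), $p=f^{\le d}\in\mathcal P_d$ satisfies $\E_\xi\|p-f\|^2=O(\delta)$. Now $\|\Pi p-f\|\le\|p-f\|$, and Assumption \ref{a-lip}(c) gives $|\reg_i(\Pi p)-\reg_i(f)|\le2\|\Pi p-f\|$. With \eqref{e-regret},
\begin{equation}\label{e-final}
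\E_\xi\sum_i\reg_i(\Pi p)=O(\sqrt\delta)\le\epsilon/3 .
\end{equation}
Regrets are nonnegative, so $\Pi p$ is an $\epsilon$-equilibrium with probability at least $2/3$. Fix any such value of the seeds.

Part (ii). All the parameters chosen above are now constants. Two ingredients of the local rule remain to be made effective: the numbers of pins and the conditional laws.

At each level of Lemma \ref{l-sim}, choose $k$ uniformly from $\{0,R,\dots,(J-1)R\}$. Then \eqref{e-pin} holds on average. By Jensen's inequality, so does the total variation bound in Step 2 of that lemma. Both conclusions of the lemma are linear in these errors, so they hold on average too.

Each kernel, including the one at level $0$, comes from a law $P$ on a set of constant size. We can sample from $P$ by drawing $\upsilon$ and the remaining samples and carrying out the finite search in Step 2 above. For each kernel, fix in advance a constant number of independent such draws, and replace $P$ by the resulting empirical law $P'$. With enough draws, $\E\,\TV(P,P')\le\delta$ at every input. Step 4 of Lemma \ref{l-sim}, applied with this $P'$, shows that the modified profile $\tilde f$ satisfies $\Prob\{\tilde f(\w)\ne f(\w)\}=O(\delta)$.

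One evaluation of $\tilde f$ takes $O(m)$ operations and a constant number of evaluations of $\Psi$ and $U_i$, with constants now depending on the fixed parameters. Estimate the Legendre coefficients of each $\tilde f_i$ up to degree $d$ by averaging over $\lceil\binom{m+d}{d}/\delta\rceil$ independent points. Since $|\tilde f_i|\le1$, the resulting $p\in\mathcal P_d$ has $\E\|p-\tilde f^{\le d}\|^2\le n\delta$. Hence $\E\|p-f\|^2$ is again at most $\delta$ times a constant depending only on $n$, and \eqref{e-final} still holds.
\end{pf}

The theorem extends to correlated shocks with a bounded Lipschitz density $\varrho$ relative to the uniform distribution. Subtract $U_i(a^0,\psi)$ for a fixed profile $a^0$ to make $U_i$ bounded, multiply by $\varrho(\w)$, and append $\varrho$ to $\Psi$. Regrets in the new game under the uniform distribution equal the original regrets. After rescaling, the degree bound is polynomial also in the supremum and Lipschitz constant of $\varrho$. Our exponent $C_n$ grows rapidly with $n$, and we do not know whether it must. The next section removes the dependence on $n$ for monotone games.

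\section{Approximation schemes for monotone games}

We now replace Assumption \ref{a-lip} by a strong form of the monotonicity used for uniqueness in \cite{GXZ,Ui}. The dimensions of the actions and of $\Psi$ are unrestricted.

\begin{assu}\label{a-mon}
The map $F(a,\w):=-(\nabla_{a_i}u_i(a,\w))_{i\in N}$ exists. There are constants $0<\sigma\le L$ and a continuous map $\Psi$ with $\En(\Psi)\le\Lambda^2$ such that, for all $a,a'\in\A$ and $\w,\w'\in\Omega$,
\begin{itemize}
\item[(a)] $(F(a,\w)-F(a',\w))\cdot(a-a')\ge\sigma|a-a'|^2$;
\item[(b)] $|F(a,\w)-F(a',\w')|\le L|a-a'|+|\Psi(\w)-\Psi(\w')|$.
\end{itemize}
\end{assu}

Put $\kappa=L/\sigma$, $\gamma=L^2/\sigma$ and $q=(1-\kappa^{-2})^{1/2}$. Expanding a square shows that $a\mapsto a-F(a,\w)/\gamma$ is $q$-Lipschitz. We write $F(g)$ for the function $\w\mapsto F(g(\w),\w)$. Part (ii) below follows an idea of Brezis and Stampacchia \cite{BS}: test a variational inequality with a smoothed copy of its solution.

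\begin{thm}[Continuity and regularity of the equilibrium]\label{t-reg}
Under Assumption \ref{a-mon}:
\begin{itemize}
\item[(i)] there is exactly one behavioural function equilibrium $f$, and it is continuous;
\item[(ii)] $\En(f)\le\Lambda^2/\sigma^2$ and $\En(F(f))\le4\kappa^2\Lambda^2$.
\end{itemize}
\end{thm}

\begin{pf}
Part (i). By the first order conditions, equilibria are the fixed points of
\[
\mathcal Tg:=\Pi\big((\E_i[g_i-F_i(g)/\gamma])_{i\in N}\big).
\]
For $I\subset[m]$, let $N(I)=\{i:I\subset S_i\}$. For a difference $v=g-g'$ of profiles, define
\[
\|v\|_I^2:=\sup_{\w_I}\E\Big[\sum_{i\in N(I)}|v_i|^2\,\Big|\,\w_I\Big],
\]
where conditioning means integrating over the other shocks. Change $g$ into $g'$ first on $N(I)$ and then on its complement. As $L/\gamma\le1$, the $N(I)$-components of $g-F(g)/\gamma$ change pointwise by at most $q|v_{N(I)}|+|v_{N\setminus N(I)}|$.

For $i\in N(I)$, neither $\E_i$ nor projection increases the conditional mean square of a difference. For $j\notin N(I)$, conditioning $|v_j|^2$ on $\w_I$ is the same as conditioning on $\w_{I\cap S_j}$, and $I\cap S_j\subsetneq I$. Hence
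\[
\|\mathcal Tg-\mathcal Tg'\|_I\le q\|v\|_I+\sum_{I'\subsetneq I}\|v\|_{I'} .
\]
In the norm $\sum_Ic^{|I|}\|\cdot\|_I$, the map $\mathcal T$ thus has Lipschitz constant at most $q+(1+c)^m-1$, which is less than $1$ for small $c>0$. Taking $I=S_i$ shows that this norm is equivalent to the supremum norm. So $\mathcal T$ has a unique Borel fixed point. It is continuous because $\mathcal T$ preserves continuity.

Part (ii). The equilibrium satisfies
\begin{equation}\label{e-vi}
\langle F(f),g-f\rangle\ge0\quad\text{for every profile }g.
\end{equation}
The function $g(\w)=\E[f(\w^t)\mid\w]$ is a profile, because the shocks diffuse independently and $\A$ is convex. With $\Delta=f(\w^t)-f(\w)$, we obtain $\E[F(f(\w),\w)\cdot\Delta]\ge0$. Exchanging $\w$ and $\w^t$ gives $\E[F(f(\w^t),\w^t)\cdot\Delta]\le0$. Therefore
\begin{align*}
\sigma D_t(f)&\le\E\big[(F(f(\w^t),\w^t)-F(f(\w),\w^t))\cdot\Delta\big]\\
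&\le\E\big[(F(f(\w),\w)-F(f(\w),\w^t))\cdot\Delta\big]\le D_t(\Psi)^{1/2}D_t(f)^{1/2}.
\end{align*}
Condition (b) then gives $D_t(F(f))\le(\kappa+1)^2D_t(\Psi)$. Apply Lemma \ref{l-noise}(i).
\end{pf}

\subsection{Feasible polynomial behavioural functions}

The scheme of \cite{GXZ} restricts the players to feasible polynomials. Its equilibrium is the feasible $f_d\in\mathcal P_d$ satisfying
\begin{equation}\label{e-feas}
\langle F(f_d),p-f_d\rangle\ge0\quad\text{for all feasible }p\in\mathcal P_d .
\end{equation}
This is a strongly monotone variational inequality on a compact convex set, so $f_d$ exists and is unique. Our upper bound combines Falk's estimate \cite{Fal} with the positive kernel of Newman and Shapiro \cite{NS}.

\begin{thm}[Exact rate for feasible polynomials]\label{t-feas}\leavevmode
\begin{itemize}
\item[(i)] Under Assumption \ref{a-mon}, $\displaystyle\|f_d-f\|\le11\,\kappa\,\frac\Lambda\sigma\,\frac m{m+d}$.
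\item[(ii)] For all $m$ and $d$, there is a game with $\sigma=L=\Lambda=1$ in which every feasible $p\in\mathcal P_d$ has $\displaystyle\|p-f\|\ge\frac1{2112}\,\frac m{m+d}$.
\item[(iii)] For all $m$ and all integers $Q\ge16$, there is a game with $\sigma=L=\Lambda=1$ in which the coordinates of any profile $p$ with $\|p-f\|<1/(24Q)$ span a space of dimension greater than $(Q/16)^{m/2}$.
\end{itemize}
\end{thm}

\begin{pf}
Part (i). Let $\nu=\lfloor d/(2m)\rfloor+1\ge(m+d)/(3m)$. Let $P_j$ be the Legendre polynomials with $P_j(1)=1$, and let $x_*$ be the largest zero of $P_\nu$. We use the classical bounds $|P_j'|\le j(j+1)/2$ on $[-1,1]$ and $x_*\ge\cos(\pi/\nu)$; see \cite{Sze}. Put $h=(1-x_*)/2\le\pi^2/(4\nu^2)$.

Let $\chi$ be the probability density on $[-1,1]$ proportional to $(P_\nu(x)/(x-x_*))^2$. By orthogonality, its mean is $x_*$, and $c_j:=\int P_j\chi$ vanishes for $j>2\nu-2$. Moreover $|c_j|\le1$ and $1-c_j\le hj(j+1)$.

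The operator $P_j\mapsto c_jP_j$ is an averaging operator. Indeed, by the addition formula it moves a point on the unit sphere in $\R^3$, in a uniformly random direction, through an angle whose cosine has density $\chi$, and reads off the new height. Apply it to every shock, obtaining $p$ from $f$. Then $p$ is feasible and has degree at most $m(2\nu-2)\le d$. Its multipliers $c_\alpha=\prod_kc_{\alpha_k}$ satisfy $0\le1-c_\alpha\le\min\{2,h\lambda_\alpha\}$. By Theorem \ref{t-reg},
\[
\|p-f\|\le\sqrt{2h}\,\Lambda/\sigma,\qquad\langle F(f),p-f\rangle\le2h\kappa\Lambda^2/\sigma .
\]
Strong monotonicity, \eqref{e-vi} and \eqref{e-feas} give
\[
\sigma\|f_d-f\|^2\le\langle F(f_d),f_d-f\rangle\le\langle F(f_d),p-f\rangle
\le L\|f_d-f\|\,\|p-f\|+\langle F(f),p-f\rangle .
\]
Solving this quadratic inequality yields $\|f_d-f\|\le1.62\,\kappa\sqrt{2h}\,\Lambda/\sigma$, which proves (i).

Parts (ii) and (iii). One player observing all shocks suffices. Divide $[-1,1]$ into $Q$ equal intervals, and let $c(x)\in[Q]$ be the interval containing $x$. Let $v(x)\in\R^Q$ be the unit vector indexed by $c(x)$, interpolated linearly within distance $1/(8Q)$ of each interior division point. Then $|v'|^2\le32Q^2$, and the interpolation affects a set of probability at most $1/8$.

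For a distribution $\tau$ on $[Q]^m$ with marginals $\tau^1,\dots,\tau^m$, define
\[
\Phi(\tau):=\Big(\frac{(\tau^1,\dots,\tau^m)}{6Q\sqrt m},\ \delta\tau\Big).
\]
Let $\A$ be the image of the simplex under $\Phi$. Put $\Psi(\w)=\Phi(\bigotimes_kv(\w_k))$ and $u(a,\w)=-|a-\Psi(\w)|^2/2$. For small $\delta>0$, Lemma \ref{l-noise}(ii) gives $\En(\Psi)\le1$. Also $\sigma=L=1$ and $f=\Psi$.

Any behavioural function has the form $p(\w)=\Phi(\tau_\w)$, and the entries of $\tau_\w$ are multiples of coordinates of $p(\w)$. Draw $y\in[Q]^m$ from $\tau_\w$. Let $\vartheta$ be the expected fraction of \emph{matches}, that is, of indices $k$ with $y_k=c(\w_k)$. Comparing entry $c(\w_k)$ of $\tau^k_\w$ and $v(\w_k)$, Jensen's inequality gives $\|p-f\|\ge(7/8-\vartheta)/(6Q)$.

Suppose $\|p-f\|<1/(24Q)$. Then $\vartheta>5/8$, so with probability greater than $1/4$ there are at least $j=\lceil m/2\rceil$ matches. Consequently some $I\subset[m]$ of size $j$ has $\Prob\{y_I=c(\w_I)\}>2^{-m-2}$. This probability equals $Q^{-j}\operatorname{tr}K$, where $K$ is the transition matrix from $c(\w_I)$ to $y_I$. The eigenvalues of a stochastic matrix have modulus at most one, so
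\[
\operatorname{rank}K\ge\operatorname{tr}K>Q^j2^{-m-2}\ge(Q/16)^j .
\]
The columns of $K$ are conditional expectations of functions in the span of the coordinates of $p$. This proves (iii).

If $p$ has degree at most $d$, integrating over the shocks outside $I$ leaves polynomials in $j$ variables. Then $\operatorname{rank}K\le\binom{d+j}{j}\le(e(1+d/j))^j$, and so $Q<44(1+2d/m)$. The choice $Q=\lceil44(1+2d/m)\rceil\le88(m+d)/m$ contradicts this and proves (ii).
\end{pf}

These lower bounds use action sets of high dimension. For the interval action sets of \cite{GXZ} we do not determine the exact rate, but the degree must still grow with $m$.

\begin{ex}[Projection is necessary for scalar actions]\label{ex-scalar}\rm
One player observes all shocks and chooses from $[-1,1]$. Let $X=m^{-1/2}\sum_k\w_k$, $\Psi=\Pi X$ and $u=-(a-\Psi)^2/2$. Assumption \ref{a-mon} holds with $\sigma=L=\Lambda=1$, and Assumption \ref{a-lip} holds for $u/3$ with $z=r=\Lambda=1$. The equilibrium $f=\Psi$ satisfies
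\[
\langle f,X\rangle\ge\E[X^2-X^4/4]\ge1/4 .
\]
For a feasible $p$ of degree $d$, the function $s\mapsto\E[p(\w)\prod_k(1+s\w_k)]$ is a polynomial of degree at most $d$. It is bounded by $1$ on $[-1,1]$, since the product is then a probability density. Bernstein's inequality bounds its derivative at $0$ by $d$, that is, $\langle p,X\rangle\le d/\sqrt m$. As $\|X\|^2=1/3$, we get $\|p-f\|\ge1/5$, and regret at least $1/50$, whenever $d\le\sqrt m/8$. Hence the number of coefficients in the scheme \eqref{e-feas} must be superpolynomial in $m$.
\end{ex}

\subsection{Projected polynomial behavioural functions}

We apply the Galerkin method to Robinson's normal map \cite{Rob},
\[
G(w,\w):=F(\Pi w,\w)+\gamma(w-\Pi w).
\]
The scheme is to find $p_d\in\mathcal P_d$ such that
\begin{equation}\label{e-proj}
\langle G(p_d),g\rangle=0\quad\text{for all }g\in\mathcal P_d,
\end{equation}
and to play $\Pi p_d$. This problem has no constraints and involves no conditional expectations.

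\begin{thm}[Exact rate for the projected scheme]\label{t-proj}
Under Assumption \ref{a-mon}, equation \eqref{e-proj} has a unique solution, and
\[
\|\Pi p_d-f\|\le4\kappa\,\frac\Lambda\sigma\,\mu_d^{-1/2}.
\]
For all $m$ and $d$, some game with $\sigma=L=\Lambda=1$ has $\|\Pi p_d-f\|\ge(2\mu_d)^{-1/2}$.
\end{thm}

\begin{pf}
For two points $w,w'$, let $\Delta w$, $\Delta a$, $\Delta v$ and $\Delta G$ be the increments of $w$, $\Pi w$, $w-\Pi w$ and $G(w,\w)$. Put $\Theta^2=\sigma|\Delta a|^2+\gamma|\Delta v|^2$. Since $\Delta a\cdot\Delta v\ge0$ and $L=\sqrt{\sigma\gamma}$,
\begin{equation}\label{e-normal}
\begin{gathered}
\Delta G\cdot\Delta w\ge\sigma|\Delta a|^2-L|\Delta a||\Delta v|+\gamma|\Delta v|^2\ge\Theta^2/2\ge\sigma|\Delta w|^2/4,\\
|\Delta G|\le\sqrt{2\gamma}\,\Theta\le2\gamma|\Delta w| .
\end{gathered}
\end{equation}
Thus \eqref{e-proj} is a continuous strongly monotone equation, and has a unique solution.

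Define $w^*_i=\E_i[f_i-F_i(f)/\gamma]$. Then $\Pi w^*=f$ and $G_i(w^*)=F_i(f)-\E_iF_i(f)$, so $G(w^*)$ is orthogonal to $\mathcal P_d$. Lemma \ref{l-noise} and Theorem \ref{t-reg} give $\En(w^*)^{1/2}\le q\Lambda/\sigma+\Lambda/\gamma=(1+q-q^2)\Lambda/\sigma$. With $\bar p=(w^*)^{\le d}$, it follows that
\begin{equation}\label{e-trunc}
\|\bar p-w^*\|\le\tfrac54(\Lambda/\sigma)\mu_d^{-1/2}.
\end{equation}
Apply \eqref{e-normal} to $p_d$ and $w^*$. By orthogonality,
\[
\|\Theta\|^2/2\le\langle G(p_d)-G(w^*),\bar p-w^*\rangle\le\sqrt{2\gamma}\,\|\Theta\|\,\|\bar p-w^*\| .
\]
Hence $\|\Pi p_d-f\|\le\|\Theta\|/\sqrt\sigma\le2\sqrt2\,\kappa\|\bar p-w^*\|$, which gives the upper bound.

For the lower bound, spread total degree $d+1$ as evenly as possible over the entries of $\alpha$, so that $\lambda_\alpha\le2\mu_d$. Take one fully informed player with $\Psi=\phi_\alpha/\sqrt{\lambda_\alpha}$, $u=-(a-\Psi)^2/2$ and an interval $\A\supset\Psi(\Omega)$. Then $G(w,\w)=w-\Psi(\w)$, so $p_d=0$, whereas $f=\Psi$.
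\end{pf}

\subsection{Discretization of the projected scheme}

Draw $M$ independent copies of $\w$, and let $\langle\cdot,\cdot\rangle_M$ and $\|\cdot\|_M$ be the empirical inner product and seminorm. Put $D=\binom{m+d}{d}$ and $K=3^dD$.

\begin{thm}[Sample average approximation]\label{t-saa}
Under Assumption \ref{a-mon}, there is an event $\mathcal G$ of probability at least $1-De^{-M/(8K)}$ on which the empirical version of \eqref{e-proj} has a unique solution $p$, and
\[
\big(\E[\mathbf 1_{\mathcal G}\|\Pi p-f\|^2]\big)^{1/2}\le16\kappa^2\,\frac\Lambda\sigma\Big(\mu_d^{-1/2}+\sqrt{K/M}\Big).
\]
\end{thm}

\begin{pf}
The vector of basis polynomials of degree at most $d$ has squared length at most $K$, since $\phi_\alpha^2\le\prod_k(2\alpha_k+1)\le3^d$. We use the following matrix Chernoff bound \cite{Tro}: an average of $M$ independent positive semidefinite $D\times D$ matrices, each with mean the identity and norm at most $K$, has least eigenvalue at least $1/2$ except with probability $De^{-M/(8K)}$. Let $\mathcal G$ be this event for the empirical Gram matrix. On $\mathcal G$ we have $\|g\|\le\sqrt2\|g\|_M$ for all $g\in\mathcal P_d$, so \eqref{e-normal} gives existence and uniqueness.

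Let $X$ be the norm of the functional $g\mapsto\langle G(w^*),g\rangle_M$ on $(\mathcal P_d,\|\cdot\|)$. The functional has mean zero, and $\|G(w^*)\|^2\le\En(F(f))/2$ because $\lambda_\alpha\ge2$ for $\alpha\ne0$. Hence $\E X^2\le2\kappa^2\Lambda^2K/M$. On $\mathcal G$, by \eqref{e-normal},
\[
\frac\sigma4\|p-\bar p\|_M^2\le-\langle G(\bar p),p-\bar p\rangle_M
\le\big(2\gamma\|\bar p-w^*\|_M+\sqrt2X\big)\|p-\bar p\|_M .
\]
Finally, use $\|\Pi p-f\|\le\sqrt2\|p-\bar p\|_M+\|\bar p-w^*\|$, the identity $\E\|\bar p-w^*\|_M^2=\|\bar p-w^*\|^2$, and \eqref{e-trunc}.
\end{pf}

\section{Applications to rent-seeking contests}

Fey \cite{Fey}, Ewerhart \cite{Ewe} and Guo, Xu and Zhang \cite{GXZ} studied contests with scalar types. We allow each marginal cost $c_i(\w)$ to be a $\Lambda_0$-Lipschitz function of all the shocks, and each contestant to observe any subset of them. Let $n\ge2$. As in the constrained contest of \cite{GXZ}, efforts lie in an interval $[\underline a,\overline a]$ with $\underline a>0$. With $A=\sum_ja_j$, utilities are
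\[
u_i(a,\w)=\frac{a_i}{A}-c_i(\w)a_i .
\]
Let $s=a/A$. The Jacobian of $F$ is $A^{-2}(I+(\mathbf 1-2s)\mathbf 1^T)$, and its quadratic form at $v$ is
\[
A^{-2}\big[(\mathbf 1\cdot v-s\cdot v)^2+|v|^2-(s\cdot v)^2\big]\ge A^{-2}(1-|s|^2)|v|^2 .
\]
Since $1-|s|^2=\sum_is_i(1-s_i)\ge(n-1)\underline a/A$, Assumption \ref{a-mon} holds with
\[
\sigma=\frac{(n-1)\underline a}{(n\overline a)^3},\qquad L=\frac{n+1}{(n\underline a)^2},\qquad
\Psi=(c_1,\dots,c_n),\qquad\Lambda=\sqrt n\,\Lambda_0 .
\]
The contest therefore has a unique equilibrium, and it is continuous. The projected scheme approximates it within $\epsilon$ in the norm $\|\cdot\|$ at degree $O(\epsilon^{-2})$. The constant does not depend on the number of shocks or on who observes them.

Now suppose that the prize values $v_i(\w)$ and productivities $b_i(\w)$ are also $\Lambda_0$-Lipschitz functions of the shocks, with all parameters in a fixed compact interval of positive numbers:
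\[
u_i(a,\w)=v_i(\w)\frac{b_i(\w)a_i}{\sum_jb_j(\w)a_j}-c_i(\w)a_i .
\]
This game need not be monotone. After rescaling, however, it satisfies Assumption \ref{a-lip} with $z=1$ and $r=3n$. By Theorem \ref{t-main}, it has an $\epsilon$-equilibrium in projected polynomials of degree independent of $m$. With the other parameters fixed, one can be found in randomized time polynomial in $m$.

\end{document}
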